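\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[compress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Y}{\mathbf{Y}_n}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}

\begin{document}

\title{On Bahadur Efficiency Without Contiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bahadur's bound on the attained level of a goodness-of-fit test is void when the information divergence of the alternative from the hypothesis is infinite, in particular when contiguity fails. It is proved that, for the uniform hypothesis on the $d$-dimensional torus, one nearest neighbor statistic without tuning parameters attains the optimal superexponential rate against every nonatomic alternative with infinite divergence. Optimality is meant in the local minimax sense, over arbitrarily small $C^1$ distortions of the alternative. For $C^\gamma$ distortions with $\gamma>1$ no test is optimal everywhere. If the alternative $P$ has finite energy of some positive order and local dimension $s(x)$, the logarithm of the level is $-n\ln n\,(\int(d/s-1)\,dP+o(1))$. Power divergence statistics on cubic cells are then evaluated at regular alternatives of dimension $0<s<d$. For every choice of the number of cells, the orders $\alpha>1$ have efficiency zero and the likelihood ratio statistic has efficiency at most $\max\{s/d,1/2\}$. The orders $0<\alpha<1$ have efficiency one when the number of cells is tuned to $s$.
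\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} detection tasks come down to deciding whether recorded signals are pure noise or carry some structure. Let $Y_1,\dots,Y_n$ be independent signals with an unknown distribution $P$, and let the hypothesis be $\mathcal H:P=Q$. The customary procedure divides the signal space into $k$ cells. It compares the relative cell frequencies $\hat p_j=X_j/n$ with the hypothetical cell probabilities $q_j$ through a \emph{power divergence statistic}
\begin{equation}
\hat D_{\alpha,n}=\frac{1}{\alpha(\alpha-1)}\Big(\sum_{j=1}^k\hat p_j^{\,\alpha}q_j^{1-\alpha}-1\Big),\qquad
\hat D_{1,n}=\sum_{j=1}^k\hat p_j\ln\frac{\hat p_j}{q_j}.
\end{equation}
The orders $\alpha=2$, $1$ and $1/2$ give the Pearson, likelihood ratio and Hellinger statistics.

Bahadur compares tests by the speed at which the attained level, or $p$-value, $L_n$ tends to zero under $P$. By the theorem of Bahadur and Raghavachari \cite{Bahadur,Ragh}, every test satisfies
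\begin{equation}
\limsup_{n\to\infty}-\frac1n\ln L_n\le D(P\Vert Q)\quad\text{almost surely},\label{BR}
\end{equation}
where $D$ is the information divergence. Hoeffding \cite{Hoeffding} and Tusn\'ady \cite{Tusnady} showed that the likelihood ratio statistic attains this bound. Quine and Robinson \cite{Quine} proved that it is superior to Pearson's statistic when $k$ grows. Harremo\"es and Vajda \cite{HV08,HV10} extended the comparison to all $\alpha>0$. Under their conditions the order $1$ is at least as efficient as the orders below $1$, and infinitely more efficient than the orders above $1$.

Harremo\"es and Vajda point out in \cite[Sec.~V]{HV10} that their conditions force the quantized alternatives to be contiguous to the quantized hypotheses, and they advise large orders when this may fail. For a fixed alternative, contiguity fails exactly when $P$ is not absolutely continuous with respect to $Q$, for instance when the signals lie on a curve, a surface or a fractal. Then $D(P\Vert Q)=\infty$, as is also the case for many heavy-tailed alternatives. In this situation (\ref{BR}) tells us neither how fast the level can decrease nor which test to use.

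The present paper answers both questions for uniform $Q$ on the $d$-dimensional torus. Let $R_i$ be the distance from $Y_i$ to the nearest of the points $0,Y_1,\dots,Y_{i-1}$, and put
\begin{equation}
\Lambda_n=\sum_{i=1}^nZ_i,\qquad Z_i=\ln_+\frac{1}{i(2R_i)^d}.\label{Lambda}
\end{equation}
Theorem~\ref{main} shows that $\Lambda_n$ takes over the role of $nD(P\Vert Q)$ for \emph{every} nonatomic $P$ with $D(P\Vert Q)=\infty$. The test based on $\Lambda_n$ reaches the level $\exp\{-(1+o(1))\Lambda_n\}$ at $P$ and at all small $C^1$ distortions of $P$. No test does better to first order at all these distortions, even if it is designed with knowledge of $P$. Combining this test with the likelihood ratio test covers all alternatives, with finite or infinite divergence.

For regular alternatives of dimension $0<s<d$ the optimal level is $n^{-(d/s-1+o(1))n}$. We measure the power divergence statistics against this benchmark and find a ranking that differs from the one in the contiguous case. The likelihood ratio statistic is inefficient for every number of cells, the large orders are the worst, and only the orders below $1$ can be efficient. Finally we find the exact rate at regular alternatives under smoother distortions. It shows that $C^1$ cannot be replaced by $C^\gamma$, $\gamma>1$, in the main theorem.

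\section{Basic model}

The signal space is $\T=\mathbb R^d/\mathbb Z^d$, the unit cube with opposite faces identified, and $Q$ is uniform on $\T$. For $d=1$ every continuous hypothesis on the line is brought to this form by its distribution function. Other hypotheses appear in Corollary~\ref{composite}. We write $|x|$ for the maximum norm, $|x-y|$ for the induced distance on $\T$, and $B(x,r)$ for closed balls. This is the distance used in (\ref{Lambda}). We put $Y_0=0$, $\Y=(Y_1,\dots,Y_n)$, $t_+=\max\{t,0\}$ and $\ln_+t=(\ln t)_+$. Maps of $\T$ act on samples coordinatewise.

Let $\square_l(x)$ be the dyadic cube of side $2^{-l}$ containing $x$, and let
\[
p_l(x)=2^{dl}P(\square_l(x)),\qquad I_l=\int\ln p_l\,dP.
\]
Thus $I_l$ is the divergence after quantization. It is classical that $0=I_0\le I_1\le\cdots$ and $I_l\to D(P\Vert Q)$, whether the limit is finite or not \cite{LV}.

\paragraph*{Convention}
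Probabilities $\PP$ and expectations $\EE$ refer to the alternative unless $\mathcal H$ is mentioned. A statement holds \emph{eventually} if, with probability one, it holds for all large $n$. The letter $C$ denotes deterministic constants that may change from line to line and never depend on $n$ or $k$. Without an argument, $\Lambda_n$, $Z_i$ and $R_i$ are computed from $\Y$.

We use three assumptions on the alternative, one at a time.
\begin{description}
\item[\textbf{A1:}] $P$ has no atoms and $D(P\Vert Q)=\infty$.
\item[\textbf{A2:}] The energy $\mathcal E=\iint|x-y|^{-\eta}P(dx)P(dy)$ is finite for some $\eta>0$, and the local dimension $s(x)=\lim_{r\to0}\ln P(B(x,r))/\ln r$ exists for $P$-almost all $x$.
\item[\textbf{A3:}] $P$ is \emph{regular of dimension} $s$, where $0<s<d$. This means that, for $0<r\le1$, all balls of radius $r$ have probability at most $Cr^s$, and $Cr^{-s}$ such balls cover the support of $P$.
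\end{description}
The Cantor distribution satisfies \textbf{A3}. So does any distribution with a bounded density on a compact $s$-dimensional $C^1$ submanifold.

If the support meets at most $C2^{ul}$ cubes of side $2^{-l}$, then
\[
P\{x:P(\square_l(x))\le l^{-2}2^{-ul}\}\le Cl^{-2}.
\]
By the Borel--Cantelli lemma the upper local dimension is then at most $u$ almost everywhere. Also $P(B(x,r))\le r^\eta\int|x-y|^{-\eta}P(dy)$. Hence \textbf{A2} gives $\eta\le s(x)\le d$ almost everywhere, and \textbf{A3} implies \textbf{A2} with $s(x)=s$ and any $\eta<s$. It implies \textbf{A1} too, because the support is $Q$-null.

\begin{definition}
A \emph{test} is a sequence of Borel functions $K_n:\T^n\to[0,\infty]$ such that $Q^n(K_n\ge t)\le e^{-t}$ for all $t\ge0$.
\end{definition}

Every statistic gives a test through $K_n=-\ln L_n$. Conversely, $e^{-K_n}$ is always a valid $p$-value, and (\ref{BR}) applies to it.

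\begin{definition}\label{defopt}
For $0<\varepsilon\le1/2$, let $\G_\varepsilon$ be the set of \emph{distortions} $g(x)=x+v(x)$, where $v:\T\to\mathbb R^d$ is continuously differentiable, $v(0)=0$ and $|v(x)-v(y)|\le\varepsilon|x-y|$. A test $T_n$ is \emph{locally Bahadur optimal at} $P$ if for every $\varepsilon$ and every test $K_n$ there is $g\in\G_\varepsilon$ such that, for each $\delta>0$, eventually
\[
K_n(g\Y)\le(1+\delta)\inf_{g'\in\G_\varepsilon}T_n(g'\Y).
\]
\end{definition}

A distortion is a diffeomorphism of $\T$ that changes distances by a factor between $1-\varepsilon$ and $1+\varepsilon$. For $d=1$ it is an increasing map of $[0,1]$ onto itself with derivative within $\varepsilon$ of $1$.

\paragraph*{Motivation of Definition~\ref{defopt}}
Suppose that $P$ is carried by a $Q$-null set $F$. The test that rejects when $Y_1\in F$ has level zero after one observation, so a comparison at the single alternative $P$ is meaningless. As with superefficient estimators \cite{Hajek}, the remedy is to look at an arbitrarily small neighborhood. Note that $g\Y$ is a sample from the image distribution $gP$, and that $g$ does not depend on $n$. We therefore remain in Bahadur's setting of fixed alternatives.

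\begin{definition}
If $K_n/(n\ln n)\to c$ almost surely, then $c$ is the \emph{slope} of the test at $P$. The \emph{Bahadur efficiency} of one test with respect to another is the ratio of their slopes.
\end{definition}

A test with slope $c>0$ needs $(1+o(1))\,t/(c\ln t)$ observations to reach the level $e^{-t}$. So this efficiency is the limiting inverse ratio of sample sizes, as in \cite{HV10}.

\section{Consistency}

This section calibrates $\Lambda_n$ under $\mathcal H$ and describes its growth under the alternative. Put $\psi(t)=t-1-\ln t$ for $t\ge1$, $\psi(t)=0$ for $t<1$, and $\psi(\infty)=\infty$.

\begin{lemma}\label{null}
The sequence $S_n=n\,\psi(\Lambda_n/n)$ is a test.
\end{lemma}

\begin{proof}
For $t>0$, the event $Z_i\ge t$ means that $Y_i$ lies in one of $i$ balls of volume $e^{-t}/i$ centered at $Y_0,\dots,Y_{i-1}$. Under $\mathcal H$ its conditional probability given the past is at most $e^{-t}$. Hence $\int e^{u\Lambda_n}dQ^n\le(1-u)^{-n}$ for $0\le u<1$. Markov's inequality with $u=1-1/t$ gives $Q^n(\Lambda_n\ge nt)\le e^{-n\psi(t)}$ for $t\ge1$.
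\end{proof}

We call $S_n$ the \emph{nearest neighbor test}. In this section and the next, $l=l(n)$ is defined by $2^{dl}\le n<2^{d(l+1)}$.

\begin{lemma}\label{packing}
For nonatomic $P$, almost surely $\sum_{i=1}^n(\ln p_l(Y_i)-Z_i)_+\le(1+5^d)n$.
\end{lemma}

\begin{proof}
Let $N_i$ be the number of observations in $\square_l(Y_i)$. Then
\[
(\ln p_l(Y_i)-Z_i)_+\le\frac{nP(\square_l(Y_i))}{N_i}+(\ln N_i-Z_i)_+,
\]
and the first terms on the right sum to at most $n$. Now fix a cube containing $N\ge1$ observations. Those with $Z_i\le t$ have $R_i\ge\frac12(ne^t)^{-1/d}$, so they are at least this far from one another. The side of the cube is less than $2n^{-1/d}$. For $t\ge0$ there are therefore at most $(1+4e^{t/d})^d\le5^de^t$ of them. Summing over the observations in the cube gives
\[
\sum(\ln N-Z_i)_+=\int_0^{\ln N}\#\{i:Z_i\le t\}\,dt\le5^dN.\qedhere
\]
\end{proof}

\begin{theorem}\label{growth}
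Under \textbf{A1}, eventually $\Lambda_n\ge n(I_l-2-5^d)$, so that $\Lambda_n/n\to\infty$ almost surely. Under \textbf{A2}, almost surely
\begin{equation}
\lim_{n\to\infty}\frac{S_n}{n\ln n}=\lim_{n\to\infty}\frac{\Lambda_n}{n\ln n}=\int\Big(\frac{d}{s(x)}-1\Big)P(dx).\label{dimension}
\end{equation}
\end{theorem}

\begin{proof}
Assume \textbf{A1}. The variables $\ln_+p_l(Y_i)$ lie in $[0,\ln n]$ and have mean at least $I_l$. By Hoeffding's inequality their sum is below $nI_l-n$ with probability at most $\exp(-2n/\ln^2n)$, which is summable. Since $\ln_+p_l(Y_i)\le Z_i+(\ln p_l(Y_i)-Z_i)_+$, the first claim follows from Lemma~\ref{packing}.

Assume \textbf{A2}, and denote the integral in (\ref{dimension}) by $c$. We have $P(B(0,r))^2\le\mathcal E(2r)^\eta$, and therefore
\[
\PP(R_i\le r)\le i\,\mathcal Er^\eta+(\mathcal E(2r)^\eta)^{1/2}.
\]
This is summable for $r=i^{-3/\eta}$. So eventually $Z_i\le A\ln i$, where $A=3d/\eta$.

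Fix $x\ne0$ with $s=s(x)\in[\eta,d]$, and let $r_i(x)=\min_{0\le j<i}|x-Y_j|$. For $0<u<1/s$,
\[
\PP(r_i(x)>i^{-u})\le\exp(-i^{1-us+o(1)}),
\]
which is summable. For $u>1/s$ we have $\PP(r_i(x)\le i^{-u})\le i^{1-us+o(1)}$, which is summable along the powers of $2$. Since $r_i(x)$ is monotone in $i$, it follows that $\ln r_i(x)/\ln i\to-1/s(x)$ almost surely. By Fubini's theorem, almost surely this holds for $P$-almost all $x$.

Let $U_i=\min\{Z_i/\ln i,A\}$ for $i\ge2$. Bounded convergence gives $\EE[U_i\mid Y_1,\dots,Y_{i-1}]\to c$ almost surely. The strong law for bounded martingale differences then gives $n^{-1}\sum_{i\le n}U_i\to c$. Because $\sum_{i\le n}\ln(n/i)\le n$, we obtain (\ref{dimension}) for $\Lambda_n$. The statement for $S_n$ follows from
\begin{equation}
|\psi(t)-t|\le1+\ln(2+t),\qquad t\ge0.\label{psi}
\end{equation}
\end{proof}

If the integral in (\ref{dimension}) is positive, then \textbf{A1} holds as well. Indeed, absolutely continuous distributions have $s(x)=d$ almost everywhere.

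\section{Bahadur efficiency}

We now show that $S_n$ cannot be improved. The method is to distort the alternative at random, so that each observation is uncertain on the scale of its distance to the earlier ones. The distortion is the gradient of a convex function. This recovers a factor $n!$ from the ordering of the sample, and that factor accounts for the term $-1$ in (\ref{dimension}). Three lemmas precede the theorem.

Fix a smooth function $\chi$ with compact support in $(-1,1)^d$ that equals $1$ in a neighborhood of $[-1/2,1/2]^d$. For $m\ge2$ and $z\in2^{-m}\mathbb Z^d$, take coefficients $\xi_{m,z}\in[-1,1]^d$ that depend only on $z$ modulo $\mathbb Z^d$. Set $\xi_{m,0}=0$, and let the others be uniform, mutually independent and independent of the signals. The functions
\[
\varphi_m(x)=\sum_z\langle\xi_{m,z},x-z\rangle\,\chi(2^m(x-z))
\]
are periodic and vanish near $0$. At most $2^d$ terms are nonzero at any point. By scaling,
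\begin{equation}
\sup|\nabla\varphi_m|\le C,\qquad\|\nabla\varphi_m\|_{C^\gamma}\le C_\gamma2^{\gamma m}\quad(\gamma\ge1).\label{scaling}
\end{equation}
Choose positive amplitudes $\sigma_m$ that satisfy, for some $b>0$,
\begin{equation}
b\le\frac{\sigma_{m+1}}{\sigma_m}\le\frac89,\qquad\sum_{m\ge2}2^m\sigma_m\le c_0\varepsilon,\label{amp}
\end{equation}
and define
\begin{equation}
G(x)=x+\nabla\varphi(x),\qquad\varphi=\sum_{m\ge2}\sigma_m\varphi_m.\label{G}
\end{equation}
By (\ref{scaling}) we can fix $c_0=c_0(d)\le1$ so that $G\in\G_\varepsilon$ for all values of the coefficients. The Hessian of $\varphi$ then has its eigenvalues in $[-1/2,1/2]$.

\begin{lemma}\label{matching}
Let $\y,\w\in\T^n$, where $\y$ has distinct coordinates. At most one rearrangement of $\y$ is mapped to $\w$ by some map of the form (\ref{G}).
\end{lemma}

\begin{proof}
Suppose that $w_i=y_i+\nabla\varphi(y_i)$ for all $i$, and lift these equations to $\mathbb R^d$. The function $x\mapsto\frac12\|x-w_i\|_2^2+\varphi(x)$ is strictly convex, and its gradient vanishes at $y_i$. Let $\rho$ be the Euclidean distance on $\T$. Minimizing over lifts, we see that $y_i$ is the unique minimizer of $\frac12\rho(x,w_i)^2+\varphi(x)$ on $\T$. Compare with $x=y_{\pi(i)}$ and sum over $i$. The values of $\varphi$ cancel, and
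\[
\sum_i\rho(y_i,w_i)^2<\sum_i\rho(y_{\pi(i)},w_i)^2
\]
for every permutation $\pi$ other than the identity. This property does not involve $\varphi$, and only one rearrangement can have it.
\end{proof}

For a sample $\y$ with distinct nonzero coordinates, put $m_i=\lceil\log_2(2/R_i(\y))\rceil\ge2$. Given an integer $L\ge0$, define
\begin{equation}
W_n(\y)=\sum_{i=1}^n\ln\frac{\min\{P(\square_L(y_i)),\,1/n\}}{\tau_i^{\,d}},\qquad\tau_i=\min\{\sigma_{m_i},2^{-L}\}.\label{W}
\end{equation}

\begin{lemma}\label{key}
Let $P$ be nonatomic and let (\ref{amp}) hold. There is $C=C(d,b)$ such that, for all $n$, $L$, real $t$ and Borel sets $A\subseteq\T^n$,
\[
\PP\big(G\Y\in A,\ W_n(\Y)\le t\big)\le e^{Cn+t}\,Q^n(A).
\]
\end{lemma}

\begin{proof}
Let $M$ be the least $m\ge2$ with $\sigma_m\le2^{-L}$. Throughout the proof we condition on the coefficients of the levels $m<M$. They determine the distortion $g_0(x)=x+\sum_{m<M}\sigma_m\nabla\varphi_m(x)$. By (\ref{scaling}) and (\ref{amp}), $|G-g_0|\le C2^{-L}$. Let $\Gamma(\y)$ be the set of all values that $G\y$ can still take. The set $\{(\y,\w):\w\in\Gamma(\y)\}$ is compact. Since $g_0^{-1}$ is $2$-Lipschitz,
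\begin{equation}
\w\in\Gamma(\y)\quad\Longrightarrow\quad y_i\in B(g_0^{-1}(w_i),C2^{-L})\ \text{ for all }i.\label{near}
\end{equation}
We only need to consider samples $\y$ with distinct nonzero coordinates and with $P(\square_L(y_i))>0$ for all $i$.

\emph{Step 1: a fixed sample.} Fix $\y$ and $i$, and put $m=\max\{m_i,M\}$. Then $\sigma_m\ge b\tau_i$. This is clear if $m=m_i$, and otherwise $\sigma_M\ge b\sigma_{M-1}>b2^{-L}$. Choose $z\in2^{-m}\mathbb Z^d$ with $|z-y_i|\le2^{-m-1}$. As $R_i(\y)\ge2^{1-m}$, the point $z$ is farther than $2^{-m}$ from each of $0,y_1,\dots,y_{i-1}$. Thus $\xi_{m,z}$ is one of the random coefficients, and it has no influence on $G(y_1),\dots,G(y_{i-1})$. It enters $G(y_i)$ as the summand $\sigma_m\xi_{m,z}$.

Given all other coefficients, $G(y_i)$ is therefore uniform on a cube of side $2\sigma_m$. It follows that the conditional density of $G(y_i)$ given $G(y_1),\dots,G(y_{i-1})$ is at most $(2b\tau_i)^{-d}$. Multiplying over $i$, we find that $G\y$ has a density bounded by $\prod_i(2b\tau_i)^{-d}$ and vanishing outside $\Gamma(\y)$.

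\emph{Step 2: averaging over the sample.} If $W_n(\y)\le t$, then
\[
\prod_i\tau_i^{-d}\le e^t\prod_i\Big(\frac1{P(\square_L(y_i))}+n\Big).
\]
So the probability in question is at most $(2b)^{-dn}e^t\int_A\Psi\,dQ^n$, where
\[
\Psi(\w)=\sum_{J\subseteq\{1,\dots,n\}}n^{n-|J|}\int\frac{1_{\{\w\in\Gamma(\y)\}}}{\prod_{i\in J}P(\square_L(y_i))}\,P^n(d\y).
\]
Fix $J$. The denominator and the measure $P^n$ are invariant under permutations of the coordinates outside $J$. We may therefore replace the indicator by its average over these $(n-|J|)!$ permutations. By Lemma~\ref{matching} this average is at most $1/(n-|J|)!$. It vanishes unless each $y_i$, $i\in J$, lies in the ball of (\ref{near}).

Such a ball meets at most $C_1=C_1(d)$ cubes of side $2^{-L}$, so the $P$-integral of $1/P(\square_L(\cdot))$ over it is at most $C_1$. Consequently
\[
\Psi(\w)\le\sum_JC_1^{|J|}\frac{n^{n-|J|}}{(n-|J|)!}\le e^n(1+C_1)^n.
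\]
This bound does not depend on the coefficients on which we conditioned, and the lemma follows.
\end{proof}

\begin{lemma}\label{BC}
Let $\mathbf V_n$ be random elements of $\T^n$ and $W_n$ real random variables. Suppose that $\PP(\mathbf V_n\in A,W_n\le t)\le e^{Cn+t}Q^n(A)$ for all $n$, $t$ and $A$. Then every test satisfies eventually
\[
K_n(\mathbf V_n)\le(W_n)_++2\ln(2+(W_n)_+)+(C+2)n.
\]
\end{lemma}

\begin{proof}
For $t=0,1,\dots$ take $A=\{K_n\ge t+2\ln(t+1)+(C+1)n\}$. The resulting bounds $e^{-n}(t+1)^{-2}$ are summable over $n$ and $t$. Apply the Borel--Cantelli lemma and choose $t=\lceil(W_n)_+\rceil$.
\end{proof}

\begin{theorem}\label{main}
Let \textbf{A1} hold and let $0<\varepsilon\le1/2$. Put $E_n=n\ln(2+\Lambda_n/n)$, so that $E_n/\Lambda_n\to0$ almost surely. There is a constant $C=C(d,\varepsilon)$ with the following properties.
\begin{enumerate}
\item[(i)] Almost surely, $|S_n(g\Y)-\Lambda_n|\le CE_n$ for all $n$ and all $g\in\G_\varepsilon$.
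\item[(ii)] There is a random distortion $G\in\G_\varepsilon$, independent of the signals and with a law depending only on $P$ and $\varepsilon$, such that every test satisfies eventually
\[
K_n(G\Y)\le\Lambda_n+CE_n.
\]
\end{enumerate}
In particular, the nearest neighbor test is locally Bahadur optimal at every nonatomic $P$ with $D(P\Vert Q)=\infty$.
\end{theorem}

\begin{proof}
Theorem~\ref{growth} gives $E_n/\Lambda_n\to0$. A distortion changes each $R_i$ by a factor of at most $2$, so $|\Lambda_n(g\Y)-\Lambda_n|\le nd\ln2$. Since $\psi$ is $1$-Lipschitz, (i) follows from (\ref{psi}). By Fubini's theorem, for a given test the inequality in (ii) holds eventually for almost every fixed value of $G$. Hence (i) and (ii) imply the last assertion. It remains to prove (ii).

\emph{Step 1: the amplitudes.} We concentrate the randomness near the scales at which $I_m$ crosses an integer. Let $t_0=0$ and $t_j=\max\{m:I_m\le j\}$ for $j\ge1$. These numbers are finite by \textbf{A1}. Put
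\[
\sigma_m=2^{-m}a_m,\qquad a_m=\frac{c_0\varepsilon}{2}\sum_{j\ge0}\frac{1}{(j+1)^2(3+|m-t_j|)^2}.
\]
Then $\sum_ma_m\le c_0\varepsilon$ and $9/16\le a_{m+1}/a_m\le16/9$. Thus (\ref{amp}) holds with $b=9/32$.

\emph{Step 2: the resolution.} Let $n$ be so large that $l\ge2$. Put $j=\lfloor I_l\rfloor+1$ and $L=\min\{t_j,2l\}$. Then
\begin{equation}
l\le L\le2l,\qquad I_L\le I_l+1.\label{L}
\end{equation}
In the sum defining $a_m$, keep only the term with index $j$ if $L=t_j$, and only the term with index $0$ otherwise. In both cases we get
\begin{equation}
a_m\ge\frac{c_0\varepsilon}{2(2+I_l)^2\,(3+(m-l)+(L-l))^2}\qquad\text{for }m\ge l.\label{am}
\end{equation}

\emph{Step 3: the terms of $W_n$.} If $\sigma_{m_i}\ge2^{-L}$, the $i$th term of (\ref{W}) is at most
\begin{equation}
\ln p_L(Y_i)\le Z_i+(\ln p_l(Y_i)-Z_i)_++\ln_+\frac{p_L(Y_i)}{p_l(Y_i)}.\label{first}
\end{equation}
Suppose instead that $\sigma_{m_i}<2^{-L}$. Put $m=\max\{m_i,l\}$ and
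\[
u=\log_2(2^{-l}/\sigma_m)=(m-l)+\log_2(1/a_m).
\]
Since $\sigma_m\le\sigma_{m_i}$ and $1/n\le2^{-dl}$, the $i$th term is at most $U=du\ln2$. We have $u\ge m-l$ because $a_m\le1$, and $u>L-l$ because $\sigma_m<2^{-L}$. Hence (\ref{am}) gives
\[
u\le(m-l)+2\log_2(2+I_l)+2\log_2(3+2u)+C.
\]
Moreover $2^{d(m-l)}\le16^de^{Z_i}$. This is trivial if $m=l$, and otherwise it follows from $2^{m_i}<4/R_i$ and $2^{-dl}<2^d/n$. Therefore
\[
U\le Z_i+C\ln(2+I_l)+C\ln(2+U).
\]
The last term is at most $U/2+C'$ for a constant $C'$, so $U\le2Z_i+C\ln(2+I_l)$. Substituting this back yields
\begin{equation}
U\le Z_i+C\ln(2+Z_i)+C\ln(2+I_l).\label{second}
\end{equation}

\emph{Step 4: summation.} By (\ref{L}), $p_L/p_l\le2^{d(L-l)}\le n$ and
\[
\int\ln_+\frac{p_L}{p_l}\,dP=I_L-I_l+\int\ln_+\frac{p_l}{p_L}\,dP\le1+\int\frac{p_l}{p_L}\,dP\le2.
\]
Hoeffding's inequality shows, as in Theorem~\ref{growth}, that the last terms of (\ref{first}) eventually sum to at most $3n$. The middle terms are bounded by Lemma~\ref{packing}. In (\ref{second}), concavity gives $\sum_i\ln(2+Z_i)\le E_n$, and Theorem~\ref{growth} gives $n\ln(2+I_l)\le CE_n$ eventually. Altogether, eventually
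\[
W_n(\Y)\le\Lambda_n+CE_n.
\]
Now apply Lemmas~\ref{key} and~\ref{BC}. The logarithmic and linear terms in Lemma~\ref{BC} are at most $CE_n$, and (ii) follows.
\end{proof}

The classical theory and Theorem~\ref{main} combine into a statement about all alternatives. Let $K_{\alpha,n}$ be minus the logarithm of the attained level of $\hat D_{\alpha,n}$.

\begin{corollary}\label{all}
Compute $K_{1,n}$ from $k$ dyadic cubes, where $k\to\infty$ and $k\ln n/n\to0$. Then $T_n=(\max\{K_{1,n},S_n\}-\ln2)_+$ is a test with the following properties.
\begin{enumerate}
\item[(i)] If $D(P\Vert Q)<\infty$, then $T_n/n\to D(P\Vert Q)$ almost surely, so the bound (\ref{BR}) is attained.
\item[(ii)] If $D(P\Vert Q)=\infty$ and $P$ is nonatomic, then $T_n$ is locally Bahadur optimal at $P$.
\item[(iii)] If $P$ has an atom, then eventually $T_n=\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
The union bound shows that $T_n$ is a test. The method of types gives $K_{1,n}\ge n\hat D_{1,n}-k\ln(n+1)$. By data processing and the strong law, $\liminf\hat D_{1,n}\ge I_m$ for each fixed $m$. Together with (\ref{BR}) this proves (i). Part (ii) follows from $T_n\ge S_n-\ln2$. In (iii), almost surely $R_i=0$ for some $i$.
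\end{proof}

\begin{corollary}\label{composite}
Let $0<\varrho\le1$. Let the hypothesis be any class of distributions on $\T$ with densities at most $1/\varrho$, of which one has density at least $\varrho$. Then Theorem~\ref{main} holds for tests of this hypothesis, with $S_n$ replaced by $(S_n+n\ln\varrho)_+$ and with $C$ depending also on $\varrho$.
\end{corollary}

\begin{proof}
The upper bound on the densities makes $(S_n+n\ln\varrho)_+$ valid for the whole class. If $K_n$ is valid for the class, the lower bound makes $(K_n+n\ln\varrho)_+$ valid for $Q$. Both corrections are at most $CE_n$.
\end{proof}

\begin{example}
Let $P=(1-\lambda)Q+\lambda\nu$, where $0<\lambda\le1$ and $\nu$ is the length distribution on a compact $C^1$ curve in the square. The local dimension is $1$ on the curve and $2$ almost everywhere else. By (\ref{dimension}) and Theorem~\ref{main}, the locally optimal slope is $\lambda$. For the Cantor distribution on $[0,1]$ it is $\log_23-1\approx0.585$.
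\end{example}

\begin{example}
Let the hypothesis be standard normal and let the data $U_i$ be standard Cauchy. Then $Y_i=\Phi(U_i)$ and $2R_i\le2(1-\Phi(|U_i|))\le e^{-U_i^2/2}$. With $W_n=\frac12\sum_{i\le n}U_i^2$ we get $\Lambda_n\ge W_n-n\ln n$. Eventually $\max_{i\le n}|U_i|\ge n^{3/4}$, so $n\ln n=o(W_n)$. The likelihood ratio is at most $e^{W_n}$, so Lemma~\ref{BC} applies with $\mathbf V_n=\Y$. Hence $S_n/W_n\to1$, and here no test does better even at the undistorted alternative. Since $W_n/n^2$ has a nondegenerate stable limit law, the benchmark in Theorem~\ref{main} cannot in general be replaced by a deterministic sequence.
\end{example}

\section{Power divergences without contiguity}

In this section \textbf{A3} holds and $\theta=s/d$. The nearest neighbor test has the locally optimal slope $1/\theta-1$, and all efficiencies are taken with respect to it. The statistics $\hat D_{\alpha,n}$ are computed from a partition of $\T$ into $k=k_n\ge2$ congruent cubes. We allow $k>n$.

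\begin{lemma}\label{counts}
Let $N$ be the number of occupied cells. Eventually, for all $k$ simultaneously,
\[
N\le Ck^\theta,\qquad\max_jX_j\le C(nk^{-\theta}+\ln n),\qquad n-N\le C(n^2k^{-\theta}+\ln n),
\]
and $N=n$ whenever $k>n^{4/\theta}$.
\end{lemma}

\begin{proof}
By \textbf{A3}, at most $Ck^\theta$ cells meet the support, and each has probability at most $Ck^{-\theta}$. The probability that two observations are within distance $n^{-4/s}$ is at most $Cn^{-2}$. This settles the first bound and the case $k>n^{4/\theta}$.

Each $X_j$ is binomial with mean at most $Cnk^{-\theta}$. The number $n-N$ counts the observations that fall into an already occupied cell, so it is dominated by a binomial variable with mean at most $Cn^2k^{-\theta}$. A binomial variable with mean $\mu$ exceeds $e^2\mu+t$ with probability at most $e^{-t}$. Take $t$ to be a large multiple of $\ln n$, and use the union bound over $j\le k\le n^{4/\theta}$.
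\end{proof}

\begin{theorem}\label{power}
Under \textbf{A3}, the following holds with probability one for all sequences $k_n$ such that $\ln k/\ln n\to\beta\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $0<\alpha<1$, then
\[
\frac{K_{\alpha,n}}{n\ln n}\longrightarrow\begin{cases}\beta(1-\theta)&\text{when }k^\theta/n\to0,\\0&\text{when }k^\theta/n\to\infty.\end{cases}
\]
\item[(ii)] For the likelihood ratio statistic,
\[
\frac{K_{1,n}}{n\ln n}\longrightarrow\begin{cases}\beta(1-\theta)&\text{when }\beta\le1,\\\beta(1-\theta\beta)&\text{when }1\le\beta\le1/\theta,\\0&\text{when }\beta\ge1/\theta.\end{cases}
\]
\item[(iii)] If $\alpha>1$, then $K_{\alpha,n}\le Cn$ for all large $n$, uniformly in $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of Lemma~\ref{counts}. Let $H_\alpha(p)=(1-\alpha)^{-1}\ln\sum_jp_j^\alpha$ be the R\'enyi entropy, with $H_1$ the Shannon entropy, and let $H=H_\alpha(\hat p)$ be its observed value. The statistic $\hat D_{\alpha,n}$ is a decreasing function of $H$. Thus $e^{-K_{\alpha,n}}$ is the probability of the event
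\[
\mathcal R=\{H_\alpha(X'/n)\le H\},
\]
where $X'$ is the vector of counts of a fresh sample from $Q$.

If $k>n^{4/\theta}$, then $H=\ln n$ and $K_{\alpha,n}=0$, in agreement with all the claims. So assume $k\le n^{4/\theta}$. Since $\ln(n/\max_jX_j)\le H\le\ln N$, Lemma~\ref{counts} gives
\begin{equation}
H/\ln n\longrightarrow h=\min\{1,\theta\beta\}.\label{h}
\end{equation}
The event $\mathcal R$ occurs if the whole fresh sample falls into the first $\lfloor e^H\rfloor$ cells. Hence
\begin{equation}
K_{\alpha,n}\le n(\ln k-H+\ln2).\label{upper}
\end{equation}

\emph{Case $0<\alpha<1$.} Let $k^\theta/n\to0$, so that $e^H=o(n)$ and $h=\theta\beta$. Fix $t>1$. On $\mathcal R$ we have $\sum_j(X_j')^\alpha\le n^\alpha e^{(1-\alpha)H}$. The cells with $X_j'\le ne^{-H}/t$ therefore hold at most
\[
(ne^{-H}/t)^{1-\alpha}\sum_j(X_j')^\alpha\le nt^{\alpha-1}
\]
observations. There are at most $te^H$ other cells, and they hold at least $m=\lceil n(1-t^{\alpha-1})\rceil$ observations. The probability of this is at most $k^{te^H}2^n(te^H/k)^m$. Thus
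\[
K_{\alpha,n}\ge n(1-t^{\alpha-1})(\ln k-H)-o(n\ln n).
\]
Letting $t\to\infty$ and using (\ref{h}) and (\ref{upper}), we obtain the slope $\beta-h$.

Now let $k^\theta/n\to\infty$, so that $n-N=o(n)$. The event $\mathcal R$ occurs if the cells split the fresh sample into the same groups of indices as the observed one. This has probability
\[
k(k-1)\cdots(k-N+1)\,k^{-n}\ge e^{-N}k^{N-n}.
\]
Hence $K_{\alpha,n}\le(n-N)\ln k+n=o(n\ln n)$.

\emph{Case $\alpha=1$.} We must show that the slope is $\beta-h$ for $\beta\le1$ and $\beta(1-h)$ for $\beta\ge1$. Put
\[
m=\min\{n,\lceil n-n(H-\ln2)/\ln n\rceil\},
\]
and suppose that the first $m$ fresh observations fall into the first cell. The entropy is then $0$ if $m=n$, and at most $\ln2+(1-m/n)\ln n\le H$ otherwise. So $K_{1,n}\le m\ln k$. Together with (\ref{upper}), this gives both upper bounds.

If $k\le n$, there are at most $4^n$ types, and the method of types gives $K_{1,n}\ge n(\ln k-H-\ln4)$.

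If $k>n$, put $\beta_n=\ln k/\ln n$. On $\mathcal R$ we have $\sum_jX_j'\ln X_j'\ge n(\ln n-H)$. The cells with $X_j'\le\ln n$ contribute at most $n\ln\ln n$ to this sum. List the other cells together with their counts $x_j$. There are at most $(kn+1)^{n/\ln n}\le e^{Cn}$ possible lists. Since $k/n\ge x_j^{\beta_n-1}$, each list has probability at most
\[
\prod_j\frac{(n/k)^{x_j}}{x_j!}\le e^n\prod_j\Big(\frac{n}{kx_j}\Big)^{x_j}\le\exp\Big(n-\beta_n\sum_jx_j\ln x_j\Big).
\]
Hence $K_{1,n}\ge\beta_nn(\ln n-H-\ln\ln n)-Cn$. By (\ref{h}), the lower bounds match the upper bounds.

\emph{Case $\alpha>1$.} The event $\mathcal R$ occurs if the first $m=\lceil(\sum_jX_j^\alpha)^{1/\alpha}\rceil$ fresh observations fall into the first cell. Using $\sum_jX_j^\alpha\le n(\max_jX_j)^{\alpha-1}$, we get
\[
K_{\alpha,n}\le m\ln k\le C\big(nk^{-\theta(1-1/\alpha)}+n^{1/\alpha}\ln n\big)\ln k\le Cn.\qedhere
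\]
\end{proof}

\begin{corollary}\label{ranking}
Under \textbf{A3}, the largest Bahadur efficiency of $\hat D_{\alpha,n}$ over all choices of $k_n$ is
\[
\begin{cases}
1&\text{for }0<\alpha<1,\\
\theta&\text{for }\alpha=1,\ \theta\ge1/2,\\
1/(4(1-\theta))&\text{for }\alpha=1,\ \theta\le1/2,\\
0&\text{for }\alpha>1.
\end{cases}
\]
For every sequence $k_n$, these numbers bound $\limsup K_{\alpha,n}/S_n$ almost surely.
\end{corollary}

\begin{proof}
The preceding proof applies along any subsequence on which $\ln k/\ln n$ converges. For $\alpha<1$, relations (\ref{h}) and (\ref{upper}) bound the slope by $1/\theta-1$ when $\beta\le1/\theta$, and the slope is $0$ when $\beta>1/\theta$. The bound is attained for $k\sim(n/\ln n)^{1/\theta}$. For $\alpha=1$ the slope is largest at $\beta=\max\{1,1/(2\theta)\}$, where it equals $1-\theta$ or $1/(4\theta)$. Divide by $1/\theta-1$. For $\alpha>1$ use part (iii).
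\end{proof}

\begin{example}
Let the signals have a bounded density on a compact $C^1$ curve in the square, so that $\theta=1/2$. With its best number of cells, the likelihood ratio test asymptotically needs twice as many observations as the nearest neighbor test. With $k\sim(n/\ln n)^2$ cells the Hellinger statistic has efficiency one, while the likelihood ratio statistic on the same cells has efficiency zero. Pearson's statistic has efficiency zero for every $k$.
\end{example}

So the advice of \cite{HV10} to use large orders without contiguity is not borne out, in the Bahadur sense, at regular singular alternatives. A large order does make the statistic large under such an alternative, but under $\mathcal H$ one crowded cell produces the same value. Once $\beta>1$, the same effect harms the likelihood ratio statistic. In the range $k\le n$ considered in \cite{HV10}, all orders $\alpha\le1$ have the same slope, and their efficiency is at most $\theta$.

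\section{Smoothness}

It remains to see what happens when the alternative is known up to a smoother distortion. For real $\gamma\ge1$, let $\G_\varepsilon^\gamma$ consist of the maps $g\in\G_\varepsilon$ with $\|v\|_{C^\gamma}\le\varepsilon$. For noninteger $\gamma$ this is the H\"older norm.

\begin{theorem}\label{smooth}
Let \textbf{A3} hold, let $\gamma\ge1$ and $0<\varepsilon\le1/2$, and put $c_\gamma=\gamma(d/s-1)$.
\begin{enumerate}
\item[(i)] There is a test, depending on $P$ and $\gamma$, such that eventually $K_n(g\Y)\ge c_\gamma n\ln n-Cn\ln\ln n$ for all $g\in\G_\varepsilon^\gamma$.
\item[(ii)] For every test there is $g\in\G_\varepsilon^\gamma$ such that eventually $K_n(g\Y)\le c_\gamma n\ln n+Cn\ln\ln n$.
\item[(iii)] If $\gamma>1$ and $\G_\varepsilon$ is replaced by $\G_\varepsilon^\gamma$ in Definition~\ref{defopt}, then no test is optimal at all regular alternatives of dimension $s$.
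\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $F$ be the support of $P$, and put $\delta=(\ln n/n)^{1/s}$ and $r=\delta^\gamma$. Cover $F$ by $Cn/\ln n$ balls of radius $\delta$. At their centers, round the Taylor coefficients of $v$ of all orders below $\gamma$ to multiples of $r$. This splits $\G_\varepsilon^\gamma$ into at most $(C/r)^{Cn/\ln n}\le e^{Cn}$ classes. Two maps in the same class differ by at most $Cr$ on $F$.

Pick one $g$ in each class, and let $F_g$ be the closed $Cr$-neighborhood of $g(F)$. By \textbf{A3}, $Q(F_g)\le Cr^{d-s}$. The set $A_n=\bigcup_gF_g^{\,n}$ contains every distorted sample, and $Q^n(A_n)\le e^{Cn}r^{(d-s)n}$. Take $K_n=-1_{A_n}\ln Q^n(A_n)$.

(ii) Use (\ref{G}) with $\sigma_m=c\,\varepsilon m^{-2}2^{-\gamma m}$. For small $c>0$, condition (\ref{amp}) holds, and $G\in\G_\varepsilon^\gamma$ by (\ref{scaling}). Take $L=\lceil(\gamma/s)\log_2n\rceil$, so that $P(\square_L(x))\le Cn^{-\gamma}$.

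Let $V_i=\ln_+(n^{-1/s}/R_i)$ for $i\le n$. Given the past, $V_i\ge t$ has probability at most $Ce^{-st}$. Hence $\EE\exp(\frac s2\sum_iV_i)\le e^{Cn}$, and eventually $\sum_iV_i\le Cn$. From $m_i\ln2\le s^{-1}\ln n+V_i+\ln4$ we get
\[
-\ln\tau_i\le(\gamma/s)\ln n+C(V_i+\ln\ln n).
\]
So eventually $W_n(\Y)\le c_\gamma n\ln n+Cn\ln\ln n$. Apply Lemmas~\ref{key} and~\ref{BC} and Fubini's theorem.

(iii) Given a test $T_n$, part (ii) with $\gamma=1$ yields an alternative $P'=gP$ at which $\limsup T_n/(n\ln n)\le c_1$. Distortions preserve \textbf{A3}. By (i), applied to $P'$, another test reaches $c_\gamma>c_1$ at all $C^\gamma$ distortions of $P'$.
\end{proof}

\begin{example}
A compact $s$-dimensional $C^\gamma$ submanifold is covered, for some integer $B$, by $B$ images of $[0,1]^s$ under maps of $C^\gamma$ norm at most $B$. Round the Taylor coefficients of these maps as in (i). This gives one test for each triple $(s,\gamma,B)$, and it reaches $c_\gamma$ at every distribution carried by such a union. Enumerate the tests with rational $\gamma\ge1$ as $K_n^{(1)},K_n^{(2)},\dots$. By the union bound, $K_n=\sup_j(K_n^{(j)}-j)_+$ is a test. It satisfies
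\[
\liminf_{n\to\infty}\frac{K_n}{n\ln n}\ge\gamma\Big(\frac ds-1\Big)
\]
for all $1\le s<d$, all $\gamma\ge1$ and all distributions on such manifolds. By (ii), no test guarantees a larger constant on this class. Smooth manifolds are thus among the exceptional alternatives at which $S_n$ can be beaten, and Theorem~\ref{main} shows that an arbitrarily small $C^1$ distortion removes the gain.
\end{example}

\section{Appendix: Relations to previous results}

The optimality results of \cite{Bahadur,Ragh,Hoeffding,Tusnady} are stated on the scale $n$. So are the Bahadur efficiency of the rate distortion test \cite{H09} and the recent growth-rate theorems for test supermartingales \cite{RR1,RR2}. On that scale all tests with infinite slope look alike. Generating sequences for other scales were used in \cite{HV08,HV10} to describe rates slower than exponential. The slopes in the present paper correspond to the generating sequence $1/\ln n$. Inglot \cite{Inglot} treats heavy-tailed local alternatives in the framework of intermediate efficiency. We know of no earlier sharp bound over all tests when the divergence is infinite. Part (i) of Corollary~\ref{all} is classical and is included for completeness.

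The statistic $\Lambda_n$ is Fisher's combination of the conditional $p$-values $e^{-Z_i}$. It is a sequential, one-sided relative of Moran's log-spacings statistic \cite{Moran} and of the entropy estimate of Kozachenko and Leonenko \cite{KL}. Nearest neighbor tests of fit were studied in \cite{BB,EHY}, Bahadur slopes of spacings tests in \cite{ZJ}, and sequential spacings tests in \cite{HC}. The link between nearest neighbor distances and local dimension, used in Theorem~\ref{growth}, is known from Cutler and Dawson \cite{CD}.

Several ingredients of the proofs come from elsewhere. Step 1 of Lemma~\ref{key} is a form of Berman's local nondeterminism \cite{Berman}. Lemma~\ref{matching} is the cyclical monotonicity of gradients of convex functions \cite{Rock}. Proving a bound for almost every member of a randomized family follows the pattern of Rissanen's theorem in universal coding \cite{Rissanen}. The crowded-cell argument in Theorem~\ref{power} is the mechanism behind the inefficiency results of \cite{Quine,HV08}. The rounding of Taylor coefficients is due to Kolmogorov and Tikhomirov \cite{KT}. Arias-Castro, Donoho and Huo \cite{ADH} found the order of the smallest detectable fraction of points on a smooth curve, whereas Theorem~\ref{smooth} concerns the attained level at a fixed alternative.

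Our results are for fixed alternatives and fixed dimension. We do not claim that the remainder $E_n$ in Theorem~\ref{main} is sharp. For $\alpha<1$ and $k^\theta$ of the exact order $n$, we have only bounded the slope from above.

\end{document}
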